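# Sharp Bandwidth and Entropy Conditions for Uniform Expansions of Weighted Kernel Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sums of weighted Nadaraya–Watson residuals, indexed by the bandwidth, the weight function, and a $d$-dimensional regressor from a class with sup-norm entropy of order $\varepsilon^{-v}$. Escanciano, Jacho-Chávez and Lewbel gave a uniform linear expansion for $v<1$, assuming that the kernel estimator belongs to a smoothness class. We remove that assumption and allow any bounded Donsker class of weights. For smooth models and kernels, undersmoothing, and weights that vanish where the density is small, the expansion holds under an explicit bandwidth condition. With enough smoothness this condition can be met for every $v<4$. For $v\neq2$ and bandwidths with $nh^d/\log n\to\infty$, a matching lower bound shows that the condition is necessary in the worst case, and that no such bandwidth works if $v\ge4$. For bounded responses and symmetric kernels, leave-one-out residuals satisfy the expansion under a weaker condition, which is sharp in the same sense when $d\le4$. For ordinary residuals we also give sufficient conditions with unrestricted weight supports and vanishing random trimming.

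**Keywords:** Semiparametric residuals; Generated regressors; Uniform-in-bandwidth; Non-Donsker classes; Leave-one-out estimators; Lower bounds.

**JEL classification:** C13; C14; C21

## 1 Introduction

This paper determines how small the bandwidth, and how rich the class of regressors, can be in a uniform expansion for weighted kernel regression residuals. Let $\{Y_i,X_i\}_{i=1}^n$ be an independent and identically distributed (iid) sample. For a function $W$ of $X$ with values in $\mathbb R^d$, put $W_i:=W(X_i)$. Let $\widehat m(\cdot|W)$ be the Nadaraya–Watson (NW) estimator of $m(\cdot|W):=E[Y|W=\cdot]$ with bandwidth $h$, and let $\widehat t_i(W)$ be a density-based trimming indicator. For a weight function $\phi$, consider

$$\hat\Delta_n(W,\phi,h):=\frac1{\sqrt n}\sum_{i=1}^n\{Y_i-\widehat m(W_i|W)\}\,\widehat t_i(W)\,\phi(X_i).$$

Sums of this form drive the estimators of Ichimura (1993) and Klein and Spady (1993) and the tests of Delgado and González Manteiga (2001). With $\iota(\cdot|W,\phi):=E[\phi(X)|W=\cdot]$, the natural linear approximation is

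$$\Delta_n(W,\phi):=\frac1{\sqrt n}\sum_{i=1}^n\{Y_i-m(W_i|W)\}\{\phi(X_i)-\iota(W_i|W,\phi)\}.$$

The main theorem of Escanciano, Jacho-Chávez and Lewbel (2014), hereafter EJL, states that

$$\sup_{a_n\le h\le b_n}\ \sup_{W\in\mathcal W,\ \phi\in\Phi}|\hat\Delta_n(W,\phi,h)-\Delta_n(W,\phi)|=o_P(1).\tag{1}$$

(Numbering and conditions from EJL refer to the January 2012 version.) Uniformity allows $W$, $\phi$ and $h$ to be estimated from the same sample. EJL require $\mathcal W$ to have sup-norm entropy $O(\varepsilon^{-v})$ with $v<1$. They also require $m$ to be Lipschitz in $W$, $\widehat m$ to lie in a class of smooth functions that are Lipschitz in $W$, and the kernel estimators to converge faster than $n^{-1/4}$.

We obtain three results. All of them assume a smooth model and a smooth kernel, and the first two retain undersmoothing. We describe them here for weights that vanish where the density of $W$ is small.

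First, (1) holds with no assumption on $\widehat m$, no continuity assumption in $W$, and any bounded Donsker class $\Phi$, provided that

$$na_n^{2\max(d,v)}\to\infty\quad(v<2),\qquad\qquad na_n^{2d}\to\infty\ \text{ and }\ n^{4/v-1}a_n^4\to\infty\quad(v>2).\tag{2}$$

The response needs only the conditional moment of order above two that EJL assume. With enough smoothness every $v<4$ is admissible, so $\mathcal W$ need not be a Donsker class.

Second, for a bounded response and a symmetric kernel, leave-one-out residuals need less. When $v<2$ and $d\le4$, it suffices that $na_n^{v+\max(d,v)}\to\infty$. For $v<d$ this permits bandwidths at which $\widehat m$ converges more slowly than $n^{-1/4}$.

Third, these conditions cannot be weakened. For each $v\ne2$ we construct one distribution and one class $\mathcal W$ for which they are necessary, among bandwidths with $na_n^d/\log n\to\infty$ and kernels that do not vanish at zero. In particular, the entropy threshold for (1) is exactly $v=4$.

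Several other papers treat generated regressors. Mammen, Rothe and Schienle (2012, 2016) expand local polynomial estimators over shrinking neighborhoods of the true regressor; the 2012 paper takes entropy exponents of at most two. Song (2014) gives a uniform representation for symmetrized nearest neighbor estimators on a scalar index, with exponents below two. Lapenta (2023) and Lapenta and Lavergne (2023) use bias corrections to remove undersmoothing from expansions like (1), but keep $n^{-1/4}$ rates and place the estimators in smoothness classes. These results concern different estimators and are not special cases of ours.

For a fixed regressor and weight, the own-observation and nonlinearity biases that restrict small bandwidths are known from Cattaneo, Crump and Jansson (2013) and Cattaneo and Jansson (2018). Delyon and Portier (2016) also exploit leaving one observation out. What we add is the exact cost of uniformity in $W$. We are not aware of an earlier expansion of this kind for $v>2$, or of a lower bound for this cost.

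Section 2 states the results, Section 3 gives an example, and Section 4 concludes. Appendix A proves the expansions and Appendix B the lower bounds.

## 2 A Sharp Uniform Expansion

Let $K(u):=\prod_{l=1}^dk(u_l)$ and $K_h(u):=h^{-d}K(u/h)$. Define

$$\widehat f(w|W):=\frac1n\sum_{j=1}^nK_h(w-W_j),\qquad \widehat m(w|W):=\frac{1}{n\widehat f(w|W)}\sum_{j=1}^nY_jK_h(w-W_j),$$

and $\widehat t_i(W):=\mathbb I(\widehat f(W_i|W)\ge\tau_n)$ with $\tau_n>0$. Trimmed summands are zero. Write $f(\cdot|W)$ for the Lebesgue density of $W(X)$ and $N(\varepsilon,\mathcal W)$ for sup-norm covering numbers. Probabilities and expectations are outer when needed.

**Assumption 1** *The observations are iid and $E[|Y|^s|X]\le C$ for some $s>2$. We write $s=\infty$ when $Y$ is bounded.*

**Assumption 2** *The functions in $\mathcal W$ take values in a common bounded cube, and $\log N(\varepsilon,\mathcal W)\le C\varepsilon^{-v}$ for some $v>0$.*

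**Assumption 3** *For an integer $r\ge2$, the functions $f(\cdot|W)$, $m(\cdot|W)$ and $\iota(\cdot|W,\phi)$ have $r$ times continuously differentiable versions on $\mathbb R^d$. Their derivatives of orders $0,\dots,r$ are bounded uniformly in $W$ and $\phi$.*

**Assumption 4** *The kernel satisfies $\int k=1$, $\int t^lk(t)\,dt=0$ for $0<l<r$, and $\int|t^rk(t)|\,dt<\infty$. It has five continuous derivatives, and $|k^{(j)}(t)|\le C(1+|t|)^{-\beta}$ for $0\le j\le5$ and some $\beta>1$.*

**Assumption 5** *$\Phi$ is a uniformly bounded, pointwise measurable, $P$-Donsker class.*

**Assumption 6** *We have $0<a_n\le b_n\to0$, and one of the following holds.*

*(I) Interior weights. There is $\tau_0>0$ such that, for all $W$ and $\phi$, $\phi(x)=0$ whenever $f(W(x)|W)<2\tau_0$. Moreover, $\tau_n\le\tau_0$ and $na_n^{d+v}\to\infty$.*

*(V) Vanishing trimming. The functions $f(\cdot|W)^{1/r}$ are uniformly Lipschitz and $\beta>r+1$. Moreover, $\tau_n\to0$, $b_n^r=o(\tau_n)$ and $na_n^{d+v}\tau_n\to\infty$.*

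Case (I) includes fixed trimming, absorbed into $\phi$. In that case we use the version of $\iota$ that vanishes where $f<2\tau_0$, which is as smooth as the given one.

Assumption 3 asks for smoothness of $\iota$ where EJL ask for smoothness of the conditional density of $X$. Their bracketing condition on $\Phi$ implies the Donsker property. We require more derivatives of the kernel than they do when $r<5$, and we bound the tails of these derivatives. Gaussian-based kernels of every order qualify. The Lipschitz condition in (V) does not appear in EJL. It is automatic for $r=2$, and for general $r$ it holds for the density proportional to $(1-w^\top w)_+^{r+1}$.

Define

$$\Gamma_n(h):=\begin{cases}h^{-v/2},&v<2,\\ h^{-1}\log n,&v=2,\\ h^{-1}n^{1/2-1/v},&v>2,\end{cases}\qquad\qquad \rho_n(h):=\frac{h^{-d}+\Gamma_n(h)^2}{\sqrt n}.$$

Set $\pi_n:=0$ under (I) and $\pi_n:=\sqrt n\,\{\tau_n+\rho_n(a_n)/\sqrt n\}^{1-1/s}$ under (V). Below, an unqualified supremum is over $h\in[a_n,b_n]$, $W\in\mathcal W$ and $\phi\in\Phi$.

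To interpret $\rho_n$, divide the range of $W$ into about $h^{-d}$ cells. We bound $\sqrt n$ times the stochastic remainder by a chi-square type statistic for these cells. For one regressor that statistic has order $h^{-d}$, and searching over $\mathcal W$ adds $\Gamma_n(h)^2$. The complexity of $\mathcal W$ enters only through this second-order term, which is why the threshold is four rather than two.

**Theorem 2.1** *Let Assumptions 1–6 hold, and put $\mathcal R_n:=\rho_n(a_n)+\sqrt n\,b_n^r+\pi_n$. If $\mathcal R_n\to0$, then (1) holds. If $\Phi$ is finite, then $\sup|\hat\Delta_n-\Delta_n|=O_P(\mathcal R_n)$.*

**Remark 2.1** For $v\ne2$, the condition $\rho_n(a_n)\to0$ is (2). Under (I), admissible bandwidths exist if $v\le2$ and $r>\max(d,v)$, or if $2<v<4$ and $r>\max\{d,2v/(4-v)\}$. Under (V), take $a_n=b_n=n^{-\gamma}$ with $\gamma$ small and $r$ large. Then $\tau_n=n^{-1/2}/\log n$ works for bounded $Y$ and any $v<4$, while $\tau_n=n^{-s/(2s-2)}/\log n$ works for any $s>2$ and $v\le2$.

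**Remark 2.2** Case (V) replaces Assumption 7 of EJL, which requires $n(\tau_n^{-4}d_n^4+p_n^2)\to0$ for sequences with $d_n\ge n^{-1/2}$ and $p_n\ge P\{f(W|W)\le2\tau_n\}$. When $f$ is smooth on all of $\mathbb R^d$, that requirement cannot be met. Indeed, a compactly supported Lipschitz density lies in $[\tau_n,2\tau_n]$ on a set of volume at least of order $\tau_n$, so $p_n$ is at least of order $\tau_n^2$. The requirement then forces both $n\tau_n^4\to0$ and $n\tau_n^4\to\infty$.

### 2.1 Leave-One-Out Residuals

Let $\hat\Delta_n^-$ be defined like $\hat\Delta_n$, except that $\widehat m$ and $\widehat f$ in the $i$th summand are computed without observation $i$. Put

$$\rho_n^-(h):=\frac{\Gamma_n(h)\{h^{-d/2}+\Gamma_n(h)\}}{\sqrt n}.$$

**Theorem 2.2** *Let Assumptions 1–5 and 6(I) hold, with $Y$ bounded and $k$ symmetric. Put $\mathcal R_n^-:=\rho_n^-(a_n)+n^{-1/2}a_n^{2-d}+\sqrt n\,b_n^r$. If $\mathcal R_n^-\to0$, then (1) holds for $\hat\Delta_n^-$. If $\Phi$ is finite, then $\sup|\hat\Delta_n^--\Delta_n|=O_P(\mathcal R_n^-)$.*

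For $d\le4$ the middle term of $\mathcal R_n^-$ is dominated by the first. The form of $\rho_n^-$ recalls the bound of Krahmer, Mendelson and Rauhut (2014) for quadratic chaos processes. Here the random denominator cannot be linearized with an absolutely negligible error, so the proof works with the full nonlinear statistic.

### 2.2 Lower Bounds

**Theorem 2.3** *Let $d\ge1$, $v>0$ and $v\ne2$. There are a distribution with $|Y|\le1$, a class $\mathcal W$, and a class $\Phi$ of two functions that satisfy Assumptions 1–3 and 5 for every $r$, have interior weights for some $\tau_0$, and have the following property. Let $k$ satisfy Assumption 4 with $k(0)\ne0$. Let $\tau_n\le\tau_0$, $h_n\to0$ and $nh_n^d/\log n\to\infty$. Then, for some $c_1>0$ and all large $n$,*

$$P\Big(\sup_{W,\phi}|\hat\Delta_n(W,\phi,h_n)-\Delta_n(W,\phi)|\ge c_1\min\{1,\rho_n(h_n)\}\Big)\ge c_1 .$$

*The same holds with $\hat\Delta_n^-$ and $\rho_n^-$ in place of $\hat\Delta_n$ and $\rho_n$.*

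**Corollary 2.1** *Let $v\ne2$, $a_n\le b_n$, $nb_n^{2r}\to0$, $na_n^d/\log n\to\infty$ and $\tau_n\to0$. Let $k$ be as in Theorem 2.3.*

*(i) Expansion (1) holds in all problems that satisfy Assumptions 1–3 and 5 and have interior weights if and only if $\rho_n(a_n)\to0$. This is impossible for $v\ge4$.*

*(ii) If $d\le4$ and $k$ is symmetric, (1) holds for $\hat\Delta_n^-$ in all such problems with bounded $Y$ if and only if $\rho_n^-(a_n)\to0$.*

## 3 Example: A Double-Index Binary Choice Model

EJL study a binary choice model with sample selection in which $E[Y|X]$ depends on $X\in\mathbb R^p$ through an index $X^\top\theta_0$ and an unknown selection probability $g_0(X)$. Suppose that the support of $X$ is bounded and convex with nonempty interior. Let $\mathcal W$ consist of maps $x\mapsto(x^\top\theta,g(x))$, with $\theta$ in a compact set and $g$ in a bounded subset of the Hölder space of order $\eta_g$. Then $d=2$, and Assumption 2 holds with $v=p/\eta_g$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Theorems 2.1 and 2.2 give the following.

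**Corollary 3.1** *Let $\eta_g>p/2$. Let Assumptions 3–5 hold with interior weights, $\tau_n\to0$ and $nb_n^{2r}\to0$. Let $(\widehat W,\widehat\phi,\widehat h)$ be any estimators that lie in $\mathcal W\times\Phi\times[a_n,b_n]$ with probability tending to one.*

*(i) If $na_n^4\to\infty$, then $\hat\Delta_n(\widehat W,\widehat\phi,\widehat h)=\Delta_n(\widehat W,\widehat\phi)+o_P(1)$.*

*(ii) If $k$ is symmetric and $na_n^{2+p/\eta_g}\to\infty$, the same holds for $\hat\Delta_n^-$.*

For this model EJL take $\eta_g>p$. The primitive condition in their Remark 3.1 is $\tau_n^2na_n^6/\log n\to\infty$, which calls for a kernel of order above three. Part (ii) permits the ordinary Gaussian kernel, with bandwidths in the nonempty range $n^{-1/(2+p/\eta_g)}\ll h\ll n^{-1/4}$.

## 4 Concluding Remarks

For interior weights and $v\ne2$, we have found the exact worst-case restriction on small bandwidths in the uniform expansion, and shown that the entropy threshold is four. The expansion removes the kernel regression from the analysis. The effect of a first-step estimator remains in $\Delta_n(\widehat W,\widehat\phi)$ and must be studied separately. For a non-Donsker class, $\Delta_n$ itself need not be tight.

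We do not claim sharpness for the logarithm at $v=2$, for the conditions in case (V), or for the term $n^{-1/2}a_n^{2-d}$ when $d>4$. Densities with jumps at the boundary of their support are not covered.

## Appendix A Main Proofs

We write $x\lesssim y$ for $x\le Cy$, where $C$ depends only on the fixed constants and functions in the hypotheses. On $\mathbb R^d$, $|\cdot|$ is the maximum norm. The $\sigma_j$ are independent Rademacher signs. Let $Z_i:=(Y_i,X_i)$, $\nu:=\sum_i\delta_{Z_i}$, $\bar\nu:=nP$ and $\mu[u]:=\int u\,d\mu$. Recall that

$$\gamma_\alpha(T,\mathsf d):=\inf\ \sup_{t\in T}\sum_{j\ge0}2^{j/\alpha}\mathsf d(t,T_j),$$

with the infimum over subsets satisfying $\#T_0=1$ and $\#T_j\le2^{2^j}$. For a class of functions put $\mathsf S(\mathcal F):=\sqrt n\,\gamma_2(\mathcal F,\|\cdot\|_2)+\gamma_1(\mathcal F,\|\cdot\|_\infty)$. The definition gives $\log N(\varepsilon,\mathcal F)\lesssim\mathsf S(\mathcal F)/\varepsilon$.

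We use four published results, with universal constants and $p\ge2$.

**(R1)** If $B$ is a linear map from $\mathbb R^n$ to a Hilbert space, then $\big\|\,\|B\sigma\|\,\big\|_p\lesssim\|B\|_{\rm HS}+\sqrt p\,\|B\|_{\rm op}$ (Ledoux and Talagrand, 1991, Theorem 4.7).

**(R2)** Let $T$ be a function of $Z_1,\dots,Z_n$, and let $T^{(i)}$ be its value when $Z_i$ is replaced by an independent copy. Then $\|T-ET\|_p^2\lesssim p\,\big\|\sum_iE[(T-T^{(i)})^2|Z_1,\dots,Z_n]\big\|_{p/2}$ (Boucheron, Bousquet, Lugosi and Massart, 2005, Theorem 2).

**(R3)** If a countably indexed process satisfies $\|U_t-U_{t'}\|_p\le\sqrt p\,\mathsf d_2(t,t')+p\,\mathsf d_1(t,t')$ for all $p$, then $\|\sup_t|U_t|\|_p\lesssim\gamma_2(T,\mathsf d_2)+\gamma_1(T,\mathsf d_1)+\sup_t\|U_t\|_p$ (Dirksen, 2015, Theorem 3.5, with Markov's inequality).

**(R4)** Let $\mathcal F\subset L_2(P)$ be a countable class of centered functions. Then $\mathcal F\subset\mathcal F_1+\mathcal F_2$ with $\mathsf S(\mathcal F_1)+E\sup_{\mathcal F_2}\nu[|\varphi|]\lesssim E\sup_{\mathcal F}|\nu[\varphi]|$ (Bednorz and Martynek, 2022; Talagrand, 2021, Theorem 6.8.3).

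We also use the elementary fact that the $L_p$ norm of a maximum of $e^H$ variables is at most $e$ times the largest of their $L_{p+H}$ norms. The remainders bounded below are continuous under bounded pointwise convergence of $\phi$, so we may take $\Phi$ countable.

**Lemma A.1** *Under Assumption 5, for each $\eta>0$ there is a finite $\Phi_0\subset\Phi$ such that, for all large $n$, $\Phi\subset\Phi_0+\Phi_1+\Phi_2$ with*

$$\mathsf S(\Phi_1)+E\sup_{\varphi\in\Phi_2}(\nu+\bar\nu)[|\varphi|]\le\eta\sqrt n .$$

*The three classes are bounded uniformly in $n$ and $\eta$. If $\Phi$ is finite, one can take $\eta=0$.*

**Proof of Lemma A.1:** Let $\Phi_0$ be a finite $\varepsilon$-net in $L_2(P)$, and let $\phi_0$ be the element nearest to $\phi$. By the Donsker property, $\limsup_nn^{-1/2}E\sup_\phi|(\nu-\bar\nu)[\phi-\phi_0]|\to0$ as $\varepsilon\to0$ (van der Vaart and Wellner, 1996, Corollary 2.3.12). Apply (R4) to the centered differences $\phi-\phi_0$. Add the constants in $[-\varepsilon,\varepsilon]$ to $\mathcal F_1$, which gives a class with $\mathsf S\lesssim\mathsf S(\mathcal F_1)+\varepsilon\sqrt n$. Finally, truncate the functions of this class at $\pm2\sup_\phi\|\phi\|_\infty$. Truncation increases neither $\mathsf S$ nor the absolute value of the remaining part. *Q.E.D.*

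**Local functionals.** Let $L(u):=\prod_l(1+u_l^2)^{-\beta/2}$. Each derivative of $L$ is $O(L)$, and a bounded shift changes $L$ by a bounded factor. The letter $c$ denotes points of $\mathbb Z^d$, and $*$ denotes convolution on $\mathbb Z^d$. The sequence $L(c)$ is summable and $L*L\lesssim L$.

Fix the following objects:

- a number $\omega\ge1$ and a map $V$ from the sample space into a cube of volume $D\ge1$, with $V_i:=V(Z_i)$;
- bounded functions $\varphi,y_1,\dots,y_J$ of $z$, called marks;
- kernels $\kappa_1,\dots,\kappa_J$ with continuous derivatives $|\partial^\alpha\kappa_l|\lesssim L$ for $\alpha\in\{0,\dots,4\}^d$.

Put $y_0:=1$ and $\kappa_0:=L$. For a finite positive measure $\mu$ define

$$g_\mu(w):=\omega+(\mu+\bar\nu)[L(w-V)],\qquad A_{l,\mu}(w):=\mu[y_l\,\kappa_l(w-V)],$$

and $\mathbf A_\mu:=(g_\mu,A_{1,\mu},\dots,A_{J,\mu},A_{1,\bar\nu},\dots,A_{J,\bar\nu})$. Let $G(x_0,x):=\Psi(x/x_0)$ with $\Psi\in C^\infty(\mathbb R^{2J})$. All values of $\mathbf A_\mu$ lie in a convex cone $\{|x|\le Cx_0\}$, on which $|\nabla^jG|\lesssim x_0^{-j}$. A *local functional* is a map

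$$F(\mu):=\mu[\varphi M_\mu(V)],\qquad M_\mu:=G(\mathbf A_\mu).$$

Its derivative in the direction $\mu'$ is $\mu'[F'_\mu]$, where

$$F'_\mu:=\varphi M_\mu(V)+\sum_{l=0}^Jy_l\,u_{l,\mu}(V),\qquad u_{l,\mu}(w):=\mu\big[\varphi\,\partial_lG(\mathbf A_\mu(V))\,\kappa_l(V-w)\big].$$

Its remainder is

$$R:=F(\nu)-F(\bar\nu)-(\nu-\bar\nu)[F'_{\bar\nu}].$$

Define $R^-$ by replacing $F(\nu)$ with $F^-(\nu):=\sum_i\varphi(Z_i)M_{\nu-\delta_{Z_i}}(V_i)$.

For $w$ in any cube of bounded side, the $(\mu+\bar\nu)$-mass that $V$ sends into the cube is $\lesssim g_\mu(w)$. Summing over cubes gives a version of Stone's (1977) inequality:

$$(\mu+\bar\nu)\big[L(V-w)/g_\mu(V)\big]\lesssim1\quad\text{for all }w.\tag{A-1}$$

If $\beta>r+1$, the numerator may be multiplied by $1+|V-w|^r$.

**A chi-square type statistic.** Let $Q_c:=c+[-1,1]^d$ and $|u|_c:=\max_{\alpha\in\{0,1,2\}^d}\sup_{Q_c}|\partial^\alpha u|$. Fix a nonnegative $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_c\chi(\cdot-c)=1$.

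Let $\mathbb H$ be the Hilbert space with squared norm $\sum_{\alpha\in\{0,1,2\}^d}\int(\partial^\alpha u)^2$. The function $(1+|t|^2)/\prod_l(1+t_l^2+t_l^4)$ is integrable. By Fourier inversion, evaluation at $w$ therefore has a representer $\mathsf e_w\in\mathbb H$ that is bounded and Lipschitz in $w$. Put $\xi_c(w):=\chi(w-c)\mathsf e_w$, and for a bounded mark $y$ define

$$x_c(y):=\big\|(\nu-\bar\nu)[y\,\xi_c(V)]\big\|_{\mathbb H},\qquad n_c:=(\nu+\bar\nu)\{|V-c|\le3\},\qquad \mathcal H(y):=\sum_c\frac{x_c(y)^2}{n_c},$$

with $0/0:=0$. Multiplying $u$ by a smooth cutoff that equals one on the support of $\chi(\cdot-c)$ shows that

$$\big|(\nu-\bar\nu)[y\,\chi(V-c)u(V)]\big|\lesssim|u|_c\,x_c(y).\tag{A-2}$$

This holds pathwise, so $u$ may depend on the sample.

Let $x_c$ and $\mathcal H$ be the sums of $x_c(y)$ and $\mathcal H(y)$ over $y\in\{\varphi,y_0,\dots,y_J\}$. Then $x_c\lesssim n_c$. Put $g_c:=g_\nu(c)\asymp\omega+(L*n)_c$ and $e_c:=(L*x)_c/g_c\lesssim1$. The Cauchy–Schwarz inequality gives $(L*x)^2\le(L*n)\,(L*(x^2/n))$ and $(L*e)^2\lesssim L*e^2$. Since $L*g\lesssim g$,

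$$\sum_cg_c(L*e)_c^2\lesssim\sum_cg_ce_c^2\lesssim\mathcal H .\tag{A-3}$$

The first inequality holds for any nonnegative sequence $e$.

**Lemma A.2** *For $\mu$ on the segment from $\bar\nu$ to $\nu$,*

$$|M_\mu-M_{\bar\nu}|_c+\sum_l|u_{l,\mu}-u_{l,\bar\nu}|_c\lesssim(L*e)_c .$$

*Moreover, $|R|\lesssim\mathcal H$ and $|R^-|\lesssim\mathcal H+D$.*

**Proof of Lemma A.2:** We have $|\mathbf A_\mu|_c\lesssim g_\mu(c)$, so the chain rule gives $|(\nabla^jG)(\mathbf A_\mu)|_c\lesssim g_\mu(c)^{-j}$. Applying (A-2) to $\partial^\alpha\kappa_l(w-\cdot)$ gives $|\mathbf A_\nu-\mathbf A_{\bar\nu}|_c\lesssim(L*x)_c=e_cg_c$.

Call $c$ good if $e_c$ is below a constant chosen so small that $|g_{\bar\nu}(c)-g_c|\le g_c/2$. At a good point, $g_\mu(c)\asymp g_c$ along the whole segment. Integration along the segment then gives

$$|(\nabla^jG)(\mathbf A_\mu)-(\nabla^jG)(\mathbf A_{\bar\nu})|_c\lesssim e_c\,g_c^{-j},\qquad j=0,1.\tag{A-4}$$

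At other points, $|M_\mu|_c+|M_{\bar\nu}|_c\lesssim1\lesssim e_c$. This proves the claim for $M$.

For $w\in Q_c$ and $\alpha\in\{0,1,2\}^d$, the derivative $\partial^\alpha u_{l,\mu}(w)$ equals, up to sign,

$$\sum_{c'}\mu\big[\varphi\,\chi(V-c')\,\partial_lG(\mathbf A_\mu(V))\,\partial^\alpha\kappa_l(V-w)\big].$$

Compare each summand with its counterpart at $\bar\nu$. Both are $O(L(c-c'))$, so their difference is $O(L(c-c')e_{c'})$ if $c'$ is not good. If $c'$ is good, change the integrating measure by (A-2) and then the integrand by (A-4). This gives the same bound, because $x_{c'}/g_{c'}\le e_{c'}$. Summing over $c'$ proves the claim for $u_l$.

Next, $R=\int_0^1(\nu-\bar\nu)[F'_{\bar\nu+t(\nu-\bar\nu)}-F'_{\bar\nu}]\,dt$. By (A-2) and (A-3),

$$|R|\lesssim\sum_cx_c(L*e)_c=\sum_cg_ce_c^2\lesssim\mathcal H .$$

Finally, deleting one observation changes $\mathbf A_\nu$ by $O(1)$, and changes $g_\nu$ by a bounded factor because $\omega\ge1$. Hence $|R^--R|\lesssim\sum_i1/g_\nu(V_i)\lesssim D$. *Q.E.D.*

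**Lemma A.3** *Let $(V,y)$ range over a class with $y$ uniformly bounded, $V$ in a common cube of volume $D$, and*

$$\log N(\varepsilon)\lesssim(a\varepsilon)^{-v}+S/\varepsilon,\qquad0<\varepsilon\le1,$$

*where $0<a\le1$ and $S\ge0$. Put $\Gamma:=\Gamma_n(a)$. Then, for $p\ge1$,*

$$\|\sup\mathcal H(y)\|_p\lesssim D+\Gamma^2+S+p .$$

*For any list of at most $n$ fixed points $z_j$, the same bound holds for the $L_p$ norm of*

$$\sup\sum_c\frac{\|\sum_j\sigma_jy(z_j)\xi_c(V(z_j))\|_{\mathbb H}^2}{\#\{j:|V(z_j)-c|\le3\}}.\tag{A-5}$$

**Proof of Lemma A.3:** The function $(x,t)\mapsto\|x\|^2/t$ is jointly convex. By Jensen's inequality we may replace $\bar\nu$ in both numerator and denominator by the counting measure of an independent sample. Exchanging the $j$th observations of the two samples changes one sign in the numerator and leaves the denominator fixed. The triangle inequality then reduces the first claim to the second.

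Expression (A-5) is $O(n)$, so assume $\Gamma\le\sqrt n/2$. Choose $j_*\ge1$ with $2^{-j_*}\asymp\Gamma/\sqrt n$. In each of the three cases defining $\Gamma_n$,

$$\sum_{j=1}^{j_*}2^{-j}(a2^{-j})^{-v/2}\lesssim\Gamma.\tag{A-6}$$

For $\theta=(V,y)$, let $\theta_j$ be its approximation in a minimal $2^{-j}$-net. Let $\tilde n_c$ count the points that the map in $\theta_1$ sends within distance 2 of $c$. Then $\tilde n_c$ is at most the denominator in (A-5). For $\theta'=(V',y')$ within distance one of $\theta_1$, define

$$B_{\theta'}\sigma:=\Big(\tilde n_c^{-1/2}\sum_j\sigma_jy'(z_j)\xi_c(V'(z_j))\Big)_c .$$

There are $O(D)$ nonzero coordinates. Coordinate $c$ involves only the $\tilde n_c$ counted points, and each point enters at most $5^d$ coordinates. Hence $\|B_{\theta'}\|_{\rm HS}\lesssim\sqrt D$ and, by Cauchy–Schwarz, $\|B_{\theta'}\|_{\rm op}\lesssim1$. Since $\xi_c$ is Lipschitz, $B_{\theta'}-B_{\theta''}$ satisfies the same bounds multiplied by $\|\theta'-\theta''\|_\infty$.

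Telescope $B_\theta$ along $\theta_1,\dots,\theta_{j_*},\theta$. Apply (R1) to each link, and maximize over the triples $(\theta_1,\theta_{j-1},\theta_j)$. For the last link use the operator norm and $\|\sigma\|\le\sqrt n$. This gives

$$\Big\|\sup_\theta\|B_\theta\sigma\|\Big\|_{2p}\lesssim\sum_{j\le j_*}2^{-j}\Big\{\sqrt D+\sqrt{p+(a2^{-j})^{-v}+S2^j}\Big\}+2^{-j_*}\sqrt n .$$

By (A-6), the right side is $O(\sqrt D+\sqrt p+\Gamma+\sqrt S)$. *Q.E.D.*

**Lemma A.4** *Let $\mathcal V$ be a class of maps into a cube of volume $D$. Let $|\kappa|+|\nabla\kappa|\lesssim L$ and $0<\eta<1$. With probability at least $1-C_\eta D\,N(\eta/C,\mathcal V)\,e^{-\omega/C_\eta}$,*

$$|(\nu-\bar\nu)[\kappa(w-V)]|\le\eta\{\omega+\bar\nu[L(w-V)]\}$$

*for all $V\in\mathcal V$ and all $w$ in the cube.*

**Proof of Lemma A.4:** The summands are bounded and their total variance is $O(\bar\nu[L(w-V)])$. Bernstein's inequality gives the bound with $\eta/4$, for both $\kappa$ and $L$, on an $\eta/C$-net of pairs $(V,w)$. Moving $(V,w)$ by $\varepsilon\le1$ changes $\kappa(w-V)$ and $L(w-V)$ by $O(\varepsilon L(w-V))$. For large $C$, the bound therefore extends from the net. *Q.E.D.*

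**Proof of Theorem 2.1:** Let $\tau:=\tau_0$ under (I) and $\tau:=\tau_n$ under (V). Put $N:=nh^d$, $\omega:=N\tau$ and $V:=W/h$. The class $\mathcal V$ of all such maps has $D\asymp a_n^{-d}$ and $\log N(\varepsilon,\mathcal V)\lesssim(a_n\varepsilon)^{-v}$. Set

$$\Lambda:=a_n^{-d}+\Gamma_n(a_n)^2=\sqrt n\,\rho_n(a_n).$$

Since $na_n^v\ge1$ for large $n$, we have $\Lambda\ge a_n^{-v}$.

Take $\varphi:=\phi$, $(y_1,\kappa_1):=(Y,K)$, $(y_2,\kappa_2):=(1,K)$ and $G:=(x_1/x_0)\,\psi(x_2/x_0)$. Here $\psi$ is smooth and bounded, with $\psi(x)=1/x$ for $x\ge c_0$, and $c_0>0$ is chosen below. The quantities $F$, $F'$ and $R$ are linear in $y_1$, so they are defined for unbounded $Y$ as well.

*Step 1: reduction to $R$.* We show that

$$\sup|\hat\Delta_n-\Delta_n+R/\sqrt n|=O_P(\sqrt n\,b_n^r+\pi_n).\tag{A-7}$$

Suppress $W$ and $\phi$ from the notation. Let $f_h(w):=E[K_h(w-W)]$ and $m_h(w):=E[YK_h(w-W)]/f_h(w)$. Taylor's theorem gives $f_h=f+O(h^r)$ and $m_hf_h=mf+O(h^r)$, where $h^r=o(\tau)$.

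Put $\vartheta(w):=h^r$ under (I) and $\vartheta(w):=\tau/\{f(w)+\tau\}$ under (V). Under (V), the Lipschitz condition gives

$$f(w+hu)+\tau\lesssim\{f(w)+\tau\}(1+|u|^r),\qquad\vartheta(w+hu)\lesssim\vartheta(w)(1+|u|^r).\tag{A-8}$$

In both cases, therefore, $g_{\bar\nu}(w/h)\lesssim N\{f(w)+\tau\}$.

Apply Lemma A.4 with $na_n^d\tau$ in place of $\omega$. By Assumption 6 there is an event $\mathcal E$, of probability tending to one, on which

$$|\widehat f(w)-f(w)|\le\{f(w)+\tau\}/4,\qquad g_\nu(w/h)\le2g_{\bar\nu}(w/h)$$

for all $W$, all $h$, and all $w$ in the cube of Assumption 2. We work on $\mathcal E$.

Call $w$ regular if $f(w)\ge\tau/2$. For regular $w$, both $A_{2,\nu}/g_\nu$ and $A_{2,\bar\nu}/g_{\bar\nu}$ exceed a positive constant at $w/h$. We call this constant $2c_0$. Thus $M_\nu(w/h)=\widehat m(w)$, and $G=x_1/x_2$ near $\mathbf A_{\bar\nu}(w/h)$.

Under (I), every $i$ with $\phi(X_i)\ne0$ is regular and untrimmed, so $\sqrt n\hat\Delta_n=\nu[\phi Y]-F(\nu)$. Under (V), untrimmed points are regular, and trimmed points have $f(W_i)<2\tau$, so $\vartheta(W_i)\ge1/3$. The same identity then holds up to an error of order

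$$\sum_i\vartheta(W_i)\Big\{|Y_i|+\sum_j\frac{|Y_j|L(V_i-V_j)}{g_\nu(V_i)}\Big\}\lesssim\nu[|Y|\vartheta(W)],$$

by (A-8) and (A-1).

Put $\mathsf J:=\sum_ly_lu_{l,\bar\nu}(V)$, so that $F(\nu)=\nu[\phi M_{\bar\nu}(V)]+(\nu-\bar\nu)[\mathsf J]+R$. At regular points $M_{\bar\nu}(w/h)=m_h(w)=m(w)+O(\vartheta(w))$. Elsewhere both functions are bounded. Hence $|\phi\{M_{\bar\nu}(V)-m(W)\}|\lesssim\vartheta(W)$. Further, with $w=W+hu$,

$$\mathsf J=\int\iota(w)\,Nf(w)\sum_ly_l\,\partial_lG(\mathbf A_{\bar\nu}(w/h))\,\kappa_l(u)\,du .$$

For regular $w$ the integrand equals $\iota(w)\{f(w)/f_h(w)\}\{Y-m_h(w)\}K(u)$. For other $w$ it vanishes under (I), as does $\iota(w)$. Under (V) it is $O((1+|Y|)L(u))$ there, because $Nf(w)\le\omega$.

In all cases the integrand differs from $\iota(w)\{Y-m(w)\}K(u)$ by $O((1+|Y|)\vartheta(w)L(u))$. Taylor's theorem and (A-8) give

$$|\mathsf J-\iota(W)\{Y-m(W)\}|\lesssim(1+|Y|)\vartheta(W).$$

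Since $\iota(W)\{Y-m(W)\}$ has mean zero, we conclude that

$$|\sqrt n(\hat\Delta_n-\Delta_n)+R|\lesssim(\nu+\bar\nu)[(1+|Y|)\vartheta(W)].$$

Under (I) the right side is $O_P(nb_n^r)$ uniformly. Under (V), cover the range of $W$ by $O(h^{-d})$ cubes of side $h$. A cube containing $w$ has mass $\lesssim g_\nu(w/h)\lesssim N\{f(w)+\tau\}$. Thus $(\nu+\bar\nu)[\vartheta(W)]\lesssim h^{-d}N\tau=n\tau$. As $\vartheta\le1$, Hölder's inequality bounds the right side by $O_P(n\tau^{1-1/s})$. This proves (A-7).

*Step 2: the bounded part.* Suppose that $y_1$ is bounded. Decompose $\Phi$ by Lemma A.1. Apply Lemma A.3 to the fixed marks, to each element of $\Phi_0$, and to $\Phi_1$. For $\varphi\in\Phi_2$ use $\mathcal H(\varphi)\lesssim\sum_cx_c(\varphi)\lesssim(\nu+\bar\nu)[|\varphi|]$. Together with Lemma A.2, this gives

$$E\sup|R|\lesssim E\sup\mathcal H\le\Lambda':=C_\eta\Lambda+C\eta\sqrt n,\tag{A-9}$$

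where $C_\eta\ge1$ and $C$ does not depend on $\eta$. This covers $y_1=Y$ when $s=\infty$, and $y_1=E[Y|X]$ in general.

*Step 3: the unbounded part.* Let $s<\infty$ and $y_1=\tilde Y:=Y-E[Y|X]$. Then $A_{1,\bar\nu}=0$ and

$$R=\sum_j\tilde Y_j\,u(V_j),\qquad u:=u_{1,\nu}-u_{1,\bar\nu}.$$

The function $u$ does not involve $y_1$ and depends only on the $X_i$. Lemma A.2 with $y_1=0$, and (A-3), give $|u|_c\lesssim1$ and $\sum_cg_c|u|_c^2\lesssim\mathcal H$, where $E\sup\mathcal H\le\Lambda'$.

We use the layer decomposition from the classical multiplier inequality (van der Vaart and Wellner, 1996, Lemma 2.9.1). For $t\ge0$ let $q:=(1+t)^{-s}$ and $I:=\{j:|\tilde Y_j|>t\}$, so that $P(j\in I|X_j)\lesssim q$. Put

$$\ell_c:=\#\{j\in I:|V_j-c|\le3\},\qquad x_c^t:=\Big\|\sum_{j\in I}\sigma_j\xi_c(V_j)\Big\|_{\mathbb H}\lesssim\ell_c .$$

Symmetrization given the $X_i$ and the identity $|\tilde Y_j|=\int_0^\infty\mathbb I(j\in I)\,dt$ yield

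$$E\sup|R|\lesssim\int_0^\infty E\sup\sum_c|u|_c\,x^t_c\,dt.\tag{A-10}$$

The bound for (A-5), and $\sum_c\ell_c\lesssim\#I$, give

$$E\sup\sum_c(x_c^t)^2/\ell_c\lesssim\Lambda\wedge nq.\tag{A-11}$$

*Case (V).* Let $V^0$ approximate $V$ in a 1-net of $\mathcal V$. Then $\ell_c\le\ell_c^0:=\#\{j\in I:|V^0_j-c|\le4\}$ and $E\ell_c^0\lesssim qg_c$. For a set $\mathcal C$ of lattice points, $\sum_{c\in\mathcal C}\ell_c^0$ is a sum of independent variables in $[0,9^d]$. It exceeds twice its mean by more than $9^dx$ with probability at most $e^{-x}$.

There are $e^{O(\Lambda)}$ relevant pairs $(V^0,\mathcal C)$. Hence $E\sup\sum_c(\ell_c-Cqg_c)_+\lesssim\Lambda\wedge nq$, and

$$E\sup\sum_c|u|_c^2\ell_c\lesssim q\Lambda'+\Lambda\wedge nq .$$

By Cauchy–Schwarz and (A-11), the integrand in (A-10) is $O(\sqrt q\,\Lambda'+\Lambda\wedge nq)$. Its integral is $O(\Lambda'+n^{1/s}\Lambda^{1-1/s})=O(\Lambda'+\sqrt n\,\pi_n)$.

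*Case (I).* Now $\sum_c|u|_c^2\lesssim\mathcal H/N$. Fix $\alpha>0$ with $s(1-\alpha)>2$. By Cauchy–Schwarz, (A-10) is $O(\Lambda')$ once we show

$$E\sup N^{-1}\sum_c(x_c^t)^2\lesssim q^{1-\alpha}\Lambda.\tag{A-12}$$

Let $N_0:=na_n^d$, which exceeds $n^{v/(d+v)}$ for large $n$. Let $\lambda_h:=C_0(qN+\log n)$ with $C_0$ large. We distinguish three kinds of points $c$.

First consider those with $\ell_c<2\lambda_h$. By (A-11) they contribute $O((q+\log n/N_0)(\Lambda\wedge nq))$. This is $O(q^{1-\alpha}\Lambda)$, because $\Lambda\wedge nq\le\Lambda(qN_0)^{1-\alpha}$.

Next consider those with $\ell_c>C_0nq$. Take $C_0$ so large that $C_0nq\ge2E\#I$. These points contribute at most a constant times

$$N_0^{-1}E[(\#I)^2\mathbb I(\#I>C_0nq)]\le4N_0^{-1}\operatorname{var}(\#I)\lesssim q\Lambda .$$

Each remaining point has $\ell_c\in[\lambda,2\lambda)$ for a power of two $\lambda$ with $\lambda_h\le\lambda\le C_0nq$. Put $\varepsilon:=\{\lambda/(C_0nq)\}^{1/d}\in[h,1]$. Take an $\varepsilon$-net of $\mathcal W$ and a grid of mesh $\varepsilon$ in $\mathbb R^d$. For a net element $W^0$, call a grid cell crowded if it contains at least $\lambda':=\lambda/(2\cdot9^d)$ of the points $W^0_j$, $j\in I$. Let $\Xi_\lambda$ be the maximum over the net of the number of such points in crowded cells.

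If $W^0$ approximates $W$, the observations counted by $\ell_c$ fall into at most $9^d$ cells. When $\ell_c\ge\lambda$, at least half of them lie in crowded cells. Hence $\sum_c\ell_c\mathbb I(\ell_c\ge\lambda)\lesssim\Xi_\lambda$.

The count in a union of $j$ cells is binomial with mean $O(j\lambda/C_0)$. For large $C_0$, it is at least $x$ with probability at most $e^{-x}$ whenever $x\ge j\lambda'$. There are at most $(Cn)^j$ such unions, and $\lambda'$ exceeds a large multiple of $\log n$. Thus, for $x>0$,

$$P(\Xi_\lambda\ge x)\le e^{C\varepsilon^{-v}}\sum_{j\ge1}(Cn)^je^{-\max(x,\,j\lambda')}\le e^{C\varepsilon^{-v}-x/2}.$$

Since $\Xi_\lambda$ is zero or at least $\lambda'$, we get $E\Xi_\lambda\lesssim\lambda^{-\alpha}E\Xi_\lambda^{1+\alpha}\lesssim\varepsilon^{-v}(a_n^{-v}/\lambda)^\alpha$. Also $\lambda\varepsilon^{-v}=C_0nq\,\varepsilon^{d-v}\lesssim qN_0\Lambda$. The remaining points therefore contribute at most a constant times

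$$N_0^{-1}\sum_\lambda\lambda E\Xi_\lambda\lesssim q\Lambda\sum_{\lambda\ge qN_0}(a_n^{-v}/\lambda)^\alpha\lesssim q\Lambda\,(qna_n^{d+v})^{-\alpha}\lesssim q^{1-\alpha}\Lambda .$$

This proves (A-12).

Steps 2 and 3 give $E\sup|R|/\sqrt n\lesssim C_\eta\rho_n(a_n)+\eta+\pi_n$. Combine this with (A-7). Let $n\to\infty$ and then $\eta\to0$, or take $\eta=0$ when $\Phi$ is finite. *Q.E.D.*

The next two lemmas concern general local functionals with bounded marks. Write $\mathring R:=R^--ER^-$.

**Lemma A.5** *Fix $V,y_1,\dots,y_J$. Let $\varphi$ range over a countable, uniformly bounded class $\mathcal F$. Then, for $p\ge2$,*

$$\big\|\sup_{\mathcal F}|\mathring R|\big\|_p\lesssim\mathsf S(\mathcal F)+\sqrt{pD}+p .$$

**Proof of Lemma A.5:** The remainder is linear in $\varphi$. By (R3), it suffices to prove for a single bounded $\varphi$ that

$$\|\mathring R\|_p\lesssim\sqrt{pD}+p\qquad\text{and}\qquad\|\mathring R\|_p\lesssim\sqrt{pn}\,\|\varphi\|_2+p\|\varphi\|_\infty .\tag{A-13}$$

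Let $\nu_i:=\nu-\delta_{Z_i}$. The effect on $F^-$ of adding a point $z$ to $\nu_i$ is

$$T_i(z):=\varphi(z)M_{\nu_i}(V(z))+\sum_{j\ne i}\varphi(Z_j)\big\{M_{\nu_i-\delta_{Z_j}+\delta_z}-M_{\nu_i-\delta_{Z_j}}\big\}(V_j).$$

Every measure $\mu$ appearing here differs from $\nu$ by at most three atoms. Hence $\mathbf A_\mu=\mathbf A_\nu+O(1)$ and $g_\mu\asymp g_\nu$. Taylor's theorem gives

$$|T_i(z)-F'_\nu(z)|\lesssim\frac1{g_\nu(V(z))}+\frac{L(V_i-V(z))}{g_\nu(V_i)}+\sum_j\frac{L(V_j-V(z))}{g_\nu(V_j)^2}.$$

Let $e'_c:=e_c+1/g_c$ at the $O(D)$ points whose cubes meet the range of $V$, and $e_c':=e_c$ elsewhere. By the last display and Lemma A.2, $|T_i(z)-F'_{\bar\nu}(z)|\lesssim(L*e')_c$ when $V(z)\in Q_c$. By (A-3), the sum in (R2) for $R^-$ is at most a constant times

$$\sum_cn_c(L*e')_c^2\lesssim\sum_cg_c(e_c')^2\lesssim\mathcal H+D .$$

Lemma A.3 for a single element, used with $a=v=1$, gives $\|\mathcal H\|_p\lesssim D+p$. This proves the first bound in (A-13).

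For the second, the mean value theorem gives $|T_i(z)|\lesssim|\varphi(z)|+\nu[|\varphi|L(V-V(z))/g_\nu(V)]$. By Cauchy–Schwarz and (A-1),

$$T_i(z)^2\lesssim\varphi(z)^2+\nu\big[\varphi^2L(V-V(z))/g_\nu(V)\big].$$

Integrating over $z$ against $\nu+\bar\nu$ bounds the sum in (R2) for $F^-$ by $C(\nu+\bar\nu)[\varphi^2]$. By Bernstein's inequality, this has $L_p$ norm $O(n\|\varphi\|_2^2+p\|\varphi\|_\infty^2)$. The same calculation at $\bar\nu$ gives $\|F'_{\bar\nu}\|_2\lesssim\|\varphi\|_2$ and $\|F'_{\bar\nu}\|_\infty\lesssim\|\varphi\|_\infty$. Bernstein's inequality then handles $(\nu-\bar\nu)[F'_{\bar\nu}]$. *Q.E.D.*

**Lemma A.6** *In Lemma A.5, let $V$ also range over a class of maps into a cube of volume $D\lesssim n$, with entropy $O((a\varepsilon)^{-v})$ for some $0<a\le1$. Suppose that the kernel bounds hold for $\alpha\in\{0,\dots,5\}^d$. Then, with $\Gamma:=\Gamma_n(a)$ and $S:=\mathsf S(\mathcal F)$,*

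$$\big\|\sup_{V,\varphi}|\mathring R|\big\|_2\lesssim\Gamma\sqrt D+\Gamma^2+S .$$

**Proof of Lemma A.6:** If $\Gamma\ge\sqrt D/2$, use Lemmas A.2 and A.3. Otherwise choose $\delta=2^{-j_0}\asymp\Gamma/\sqrt D$ with $j_0\ge1$.

The class of local functionals is closed under differentiation in $V$. To see this, let $V^t:=V+t\varepsilon U$ with $|U|\le1$. Then

$$\frac1\varepsilon\frac d{dt}\,\mu[y_l\kappa_l(V^t(z)-V^t)]=\sum_{j=1}^d\Big\{U_j(z)\,\mu[y_l\,\partial_j\kappa_l(V^t(z)-V^t)]-\mu[y_lU_j\,\partial_j\kappa_l(V^t(z)-V^t)]\Big\}.$$

The same formula applies to the terms involving $\bar\nu$. The gradient of $G$ is homogeneous of degree $-1$. Hence $\varepsilon^{-1}dF/dt$ is a sum of $d+1$ local functionals. Their marks are among $\varphi,\varphi U_j,y_l,y_lU_j$, and their kernels are among $\kappa_l,\partial_j\kappa_l$.

Differentiation in $t$ commutes with differentiation in $\mu$ and with deletion of an observation. Therefore

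$$R^-(V+\varepsilon U)-R^-(V)=\varepsilon\int_0^1\dot R^-(V^t,U)\,dt,\tag{A-14}$$

where $\dot R^-$ is the sum of the leave-one-out remainders of these $d+1$ functionals. Multiplication by $U_j$ does not increase $\mathsf S$. Lemma A.5 now gives

$$\big\|\sup_{\mathcal F}|\mathring R(V)-\mathring R(V')|\big\|_p\lesssim\|V-V'\|_\infty(S+\sqrt{pD}+p).$$

Chain along $2^{-j}$-nets for $j\le j_0$, with $p_j\asymp(a2^{-j})^{-v}$. Since $\delta\gtrsim\Gamma/\sqrt n$, (A-6) gives $\sum_{j\le j_0}2^{-j}\sqrt{p_j}\lesssim\Gamma$. In particular, $p_j\lesssim\Gamma^2/\delta^2\asymp D$. The supremum of $|\mathring R|$ over $\mathcal F$ and the $\delta$-net thus has $L_2$ norm of order at most

$$\sum_{j\le j_0}2^{-j}(S+\sqrt{p_jD}+p_j)\lesssim S+\Gamma\sqrt D .$$

It remains to compare $V$ with its approximation $V^0$ in the $\delta$-net. Use (A-14) with $U:=(V-V^0)/\delta$ and $V^t:=V^0+t\delta U$. The triple $(V^t,U,\varphi)$ is determined up to $O(\varepsilon)$ by $V^0$, an $\varepsilon\delta$-approximation of $V$, and $\varepsilon$-approximations of $t$ and $\varphi$. These triples therefore have entropy $O((a\delta\varepsilon)^{-v}+S/\varepsilon)$.

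Since $\Gamma_n(a\delta)\le\Gamma/\delta$, Lemmas A.2 and A.3 give

$$\big\|\sup|R^-(V)-R^-(V^0)|\big\|_2\lesssim\delta(D+\Gamma^2/\delta^2+S)\lesssim\Gamma\sqrt D+S .$$

Centering at most doubles this bound. *Q.E.D.*

**Proof of Theorem 2.2:** Use the functional from the proof of Theorem 2.1, now with the common value $\omega:=na_n^d\tau_0$ for all $h$. Step 1 under (I) is unaffected by this choice. Deleting one observation changes $\widehat f$ by $O(1/N)$ on $\mathcal E$. Hence

$$\sup|\hat\Delta_n^--\Delta_n+R^-/\sqrt n|=O_P(\sqrt n\,b_n^r).$$

Decompose $\Phi$ by Lemma A.1, and apply Lemma A.6 to $\Phi_1$ and to each element of $\Phi_0$. For $\varphi\in\Phi_2$, the formula for $F'_{\bar\nu}$ gives

$$|R^-|\lesssim(\nu+\bar\nu)[|\varphi|]+\bar\nu\big[|\varphi|\,g_\nu(V)/g_{\bar\nu}(V)\big].$$

This is $O((\nu+\bar\nu)[|\varphi|])$ on $\mathcal E$. Also $|ER^-|=|EF^-(\nu)-F(\bar\nu)|\lesssim\bar\nu[|\varphi|]$. Thus

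$$E\big[\mathbb I(\mathcal E)\sup|\mathring R|\big]/\sqrt n\le C_\eta\,\rho_n^-(a_n)+C\eta .$$

It remains to bound $ER^-=nE[\phi(X_1)\{M_{\nu-\delta_{Z_1}}(V_1)-m_h(W_1)\}]$ for $\phi\in\Phi$. Fix $w$ with $f(w)\ge2\tau_0$. Put $K_j:=K((w-W_j)/h)$ and $q(x):=1/\max(x,N\tau_0)$. By Bernstein's inequality, outside an event of probability $O(e^{-N/C})$,

$$M_{\nu-\delta_{Z_1}}(w/h)-m_h(w)=q\Big(\sum_{j\ge2}K_j\Big)\sum_{j\ge2}\{Y_j-m_h(w)\}K_j .$$

Both sides are always $O(n)$ and $N\ge n^{v/(d+v)}$, so the exceptional event contributes $o(1)$ to $ER^-$.

Let $\bar q(x):=Eq(x+\sum_{j\ge3}K_j)$ and $Q(u):=K(u)\{\bar q(K(u))-\bar q(0)\}$. Since $E[\{Y_2-m_h(w)\}K_2]=0$, the right side above has expectation

$$(n-1)h^d\int Q(u)\,\{m(w-hu)-m_h(w)\}f(w-hu)\,du .$$

The function $Q$ is even and $|Q|\lesssim|K|/N^2$. The function $\{m-m_h(w)\}f$ is $O(h^r)$ at $w$ and has bounded second derivatives. Its linear Taylor term integrates to zero against $Q$. The expectation is therefore $O(h^2/N)$, and $|ER^-|\lesssim1+a_n^{2-d}$.

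Let $n\to\infty$ and then $\eta\to0$, or take $\eta=0$ when $\Phi$ is finite. *Q.E.D.*

## Appendix B Proof of the Lower Bounds

**Proof of Theorem 2.3:**

*Step 1: the model.* Let $X:=(W^0,U,B,\sigma,\zeta)$ have independent components. The vector $W^0\in\mathbb R^d$ has a compactly supported $C^\infty$ density equal to a constant $f_0>0$ on $[-2,2]^d$. The variable $U$ is uniform on $[0,1)$, $B$ is Bernoulli$(1/2)$, and $\sigma,\zeta$ are Rademacher signs. Define

$$Y:=B\sigma,\qquad\phi_1:=(1-B)\sigma\,\mathbb I(|W^0|\le1),\qquad\phi_2:=B\sigma\,\mathbb I(|W^0|\le1).$$

For $j\ge2$, let $\ell_j:=\lceil2^{jv}\rceil$. The pair $(B,\lfloor\ell_jU\rfloor)$ defines $2\ell_j$ groups. With $\mathbf e$ the first coordinate vector, let $\mathcal W$ consist of $W^0$ and all maps

$$W^0+2^{-j}\,\zeta\,\theta(B,\lfloor\ell_jU\rfloor)\,\mathbf e,\qquad j\ge2,$$

where $\theta$ assigns a sign to each group. Then

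$$\log N(\varepsilon,\mathcal W)\le\log\Big(1+\sum_{j:\,2^{-j}>\varepsilon}4^{\ell_j}\Big)\lesssim\varepsilon^{-v}.$$

The density of each map is an average of two shifts of the density of $W^0$ and does not depend on $\theta$. It equals $f_0$ wherever a weight is nonzero, so we take $\tau_0:=f_0/2$. Since $\sigma$ is independent of $(W,B)$, both $m$ and $\iota$ vanish. The stated assumptions therefore hold for every $r$.

Write $h:=h_n$, $N:=nh^d$, $D\asymp h^{-d}$ and $\Gamma_*:=\min\{\Gamma_n(h),\sqrt n\}$. Use the local functional from the proof of Theorem 2.1. Here $F(\bar\nu)=0$ and $F'_{\bar\nu}=0$, so $R=F(\nu)$ and $R^-=F^-(\nu)$. Both are $O(n)$, and $ER^-=0$ for each fixed $W$. Lemmas A.2, A.3 and A.6 give

$$\big\|\sup_{W,\phi}|R|\big\|_2\lesssim D+\Gamma_*^2,\qquad\big\|\sup_{W,\phi}|R^-|\big\|_2\lesssim\Gamma_*\sqrt D+\Gamma_*^2.\tag{B-1}$$

We now select a map at which the first moments are of the same orders.

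*Step 2: selecting a map.* Let $\delta_0$ be a small constant. Take the smallest $j$ with $2^{-j}\le\delta_0h$ if $v<2$, and with $2^{-j}\le\delta_0\min(h,n^{-1/v})$ if $v>2$. Put $\delta:=2^{-j}/h$ and $\bar\mu:=\min\{1,(\ell_j/n)^{1/2}\}$. In both cases,

$$\sqrt n\,\bar\mu\,\delta\asymp\Gamma_*.\tag{B-2}$$

Given target signs $t_i$, choose $\theta$ on each group as the sign of the group sum of $\gamma_i:=\sigma_it_i\zeta_i$. Break ties by independent fair coins. Let $\theta_i$ be the sign of the group of observation $i$, and put

$$\epsilon_i:=\theta_i\zeta_i,\qquad\alpha_i:=\theta_i\gamma_i,\qquad V_i^0:=W^0_i/h .$$

The selected map has $V_i=V_i^0+\delta\epsilon_i\mathbf e$, and $\sigma_i=t_i\alpha_i\epsilon_i$.

Write $\nabla u(w):=\{u(w+\delta\mathbf e)-u(w-\delta\mathbf e)\}/2$. Fix $\lambda\in(0,1)$ with $\hat k(\lambda):=\int e^{-\mathrm i\lambda t}k(t)\,dt\ne0$. The targets are chosen in two stages.

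- For $B_i=1$, draw $t_i$ by independent randomization, with mean $\cos(\lambda V^0_{i1})$. This determines $T(w):=\sum_{i:B_i=1}\sigma_iK(w-V_i)$.
- For $B_i=0$, let $t_i$ be the sign of $\nabla T(V_i^0)$, with the sign of zero equal to one.

Condition on the $B_i$. We may assume that each value occurs at least $n/3$ times, since the other outcomes have exponentially small probability.

At each stage, condition also on all $W_i^0$ and $U_i$, on that stage's targets, and on the earlier stage. The pairs $(\gamma_i,\zeta_i)$ are then independent uniform sign pairs, and so are the pairs $(\gamma_i,\sigma_i)$. The vector $\alpha$ is a function of $\gamma$ and the coins. It follows that $\epsilon$ is a vector of independent signs that is independent of $\alpha$, and that $\sigma$ is also independent of $\alpha$. In particular, the selected $V_i$ have the same joint law as under a fixed $\theta$.

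If the group of $i$ has $n_i$ members, exchangeability and Khintchine's inequality give the conditional mean

$$\mu_i:=E\alpha_i=n_i^{-1}E\Big|\sum_{\rm group}\gamma_l\Big|\asymp n_i^{-1/2}.$$

For $i\ne l$, the conditional mean of $\alpha_i\alpha_l$ is zero within a group and $\mu_i\mu_l$ across groups. The variable $n_i-1$ is binomial, so $En_i\le1+n/\ell_j$ and $En_i^{-1}\lesssim\min(1,\ell_j/n)$. Jensen's inequality gives $E\mu_i\asymp\bar\mu$.

*Step 3: the size of $T$.* Let $\bar K(w):=\{K(w+\delta\mathbf e)+K(w-\delta\mathbf e)\}/2$. Then $T=T_1+T_2$ with

$$T_1(w):=\sum_{B_i=1}\sigma_i\bar K(w-V_i^0),\qquad T_2(w):=-\sum_{B_i=1}t_i\alpha_i\nabla K(w-V^0_i).$$

The second moments just computed, and $|\nabla K|\lesssim\delta L$, give

$$E|T(w)|\lesssim\sqrt N+N\bar\mu\delta.\tag{B-3}$$

Given the $W_i^0$, the targets and $\alpha$ of the first stage, $T_1$ is symmetric and $T_2$ is fixed. Hence $E|\nabla T|\ge\max(E|\nabla T_1|,|E\nabla T_2|)$.

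Let $|w|\le1/h$. As $\delta\to0$, $\nabla\bar K/\delta$ converges in $L_2$ to $\partial_1K\ne0$. For small $\delta_0$, therefore, $\nabla T_1(w)$ has second moment of order $N\delta^2$. Its fourth moment is $O(N^2\delta^4)$. Hölder's inequality gives $E|\nabla T_1(w)|\gtrsim\delta\sqrt N$.

The density of $W^0$ equals $f_0$ within distance one of $hw$, and $|\nabla\nabla K|\lesssim\delta^2L$. A Fourier calculation therefore gives

$$E\nabla T_2(w)=h^df_0\Big(\sum_{B_i=1}E\mu_i\Big)\Big\{\sin^2(\lambda\delta)\operatorname{Re}\big(e^{\mathrm i\lambda w_1}\hat k(\lambda)\big)+o(\delta^2)\Big\}.$$

For $B_i=0$, the point $V_i^0$ is independent of $T$. Averaging over it, with $I_i:=\mathbb I(|W_i^0|\le1)$, we obtain

$$E\big[I_i|\nabla T(V_i^0)|\big]\gtrsim\delta(\sqrt N+N\bar\mu\delta).\tag{B-4}$$

*Step 4: the remainder at the selected map.* With the weight $\phi_1$, both $R$ and $R^-$ have the form

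$$R^\star=\sum_{B_i=0}I_i\,\sigma_i\,T(V_i)\,q_i(V_i).$$

Here $q_i(w)$ is the factor $\psi(A_2/g)/g$, computed with observation $i$ placed at $w$ or deleted. It depends only on $w$ and the locations $V_l$, $l\ne i$. Substitute $\sigma_i=t_i\alpha_i\epsilon_i$, and average over $\alpha_i$ and $\epsilon_i$. This gives

$$ER^\star=\sum_{B_i=0}E\big[I_i\,\mu_i\,t_i\,\nabla(Tq_i)(V_i^0)\big].$$

Fix a small $\eta>0$. Apply Lemma A.4, for a single map, to $K$, $L$ and $\partial_1K$. Note that $\bar\nu[\partial_1K(w-V)]=o(N)$, since $\int\partial_1K=0$ and the density is uniformly continuous.

Because $N/\log n\to\infty$, the following holds outside an event of probability $O(n^{-10})$. Whenever $I_i=1$, the function $1/q_i$ is the ordinary kernel sum on the segment between the points $V_i^0\pm\delta\mathbf e$. On that segment $q_i\asymp1/N$, and $|\nabla q_i(V_i^0)|\le\eta\delta/N$.

We have the product rule

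$$\nabla(Tq_i)(w)=q_i(w+\delta\mathbf e)\nabla T(w)+T(w-\delta\mathbf e)\nabla q_i(w).$$

Also $t_i\nabla T(V_i^0)=|\nabla T(V_i^0)|$, and $\mu_i$ is independent of $(T,V_i^0)$. Therefore

$$ER^\star\ge\frac1N\sum_{B_i=0}E\mu_i\;E\Big[I_i\Big\{C^{-1}|\nabla T(V_i^0)|-\eta\delta\,|T(V_i^0-\delta\mathbf e)|\Big\}\Big]-o(1).$$

For small $\eta$, (B-2), (B-3) and (B-4) give

$$ER^\star\gtrsim\frac{n\bar\mu\delta}{N}(\sqrt N+N\bar\mu\delta)\asymp\Gamma_*\sqrt D+\Gamma_*^2.\tag{B-5}$$

*Step 5: conclusion.* For the pair $(W^0,\phi_2)$, only the diagonal terms of $R$ have nonzero mean. Hence

$$|ER|=\Big|K(0)\sum_iE[I_iB_iq_i(V_i^0)]\Big|\asymp n/N\asymp D,\tag{B-6}$$

where $q_i$ is now computed from $W^0$.

Apply the Paley–Zygmund inequality, with first moments from (B-5) and (B-6) and second moments from (B-1). With probability bounded away from zero, $|R^-|\gtrsim\Gamma_*\sqrt D+\Gamma_*^2$ at the selected map. Likewise, with probability bounded away from zero, the larger of the two values of $|R|$ is $\gtrsim D+\Gamma_*^2$.

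By Lemma A.4, with probability tending to one, neither trimming nor the cutoff $\psi$ affects an observation with nonzero weight at either map. On that event, $\hat\Delta_n-\Delta_n=-R/\sqrt n$ and $\hat\Delta_n^--\Delta_n=-R^-/\sqrt n$. The suprema in the theorem dominate these values and do not depend on the auxiliary randomization. *Q.E.D.*

**Proof of Corollary 2.1:** Necessity follows from Theorem 2.3 with $h_n=a_n$.

For sufficiency, note that $\rho_n^-\lesssim\rho_n$, so either condition gives $\rho_n^-(a_n)\to0$. If $v>2$, this forces $na_n^v\ge1$ eventually. In all cases, then, $\Gamma_n(a_n)^2\ge a_n^{-v}$ and $(na_n^{d+v})^{-1/2}\le\rho_n^-(a_n)\to0$. Thus Assumption 6(I) holds for large $n$, and Theorems 2.1 and 2.2 apply.

Finally, for $v\ge4$ we have $\rho_n(a_n)\ge n^{1/2-2/v}a_n^{-2}\to\infty$. *Q.E.D.*
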